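# A short proof of universal coding for the classical-quantum arbitrarily varying multiple access channel, with a corrected capacity formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider classical-quantum arbitrarily varying multiple access channels (CQ-AVMAC) with finite inputs and a finite-dimensional output, under the average error criterion. Dasgupta, Warsi and Hayashi built universal decoders for them from Schur–Weyl duality and independence tests. We show that one square-root measurement and two elementary matrix inequalities suffice, for any number of senders and any set of channel parameters. The decoder depends on the rates, the input distributions and the codebooks, but not on the channel. This gives the capacity region when each sender shares independent randomness with the receiver. The region contains the convex hull announced by those authors. A classical example shows that it can be strictly larger, so their converse needs a correction. Their independence testing theorem follows from our decoder by symmetry. We also recover the equality of the deterministic and random code regions when the former has an interior point.

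## I. Introduction

### A. Arbitrarily varying multiple access channel and its quantum extension

In an arbitrarily varying channel, an unknown parameter may change at every use, and a code must work for every parameter sequence. Jahn [1] treated the classical multiple access case. Ahlswede and Blinovsky [2] treated one sender and a quantum output. Dasgupta, Warsi and Hayashi [3] combined the two settings. Their main coding theorem [3, Theorem 3] concerns the random code capacity region, and it rests on independence tests, the basic one being [3, Theorem 1].

We give a short proof of both results, with one correction. The formula in [3, Theorem 3] is a convex hull of rate regions. We prove that this hull is achievable, but **the asserted equality is false in general** (Proposition 1). The correct formula averages the rate constraints instead of the rate regions. It is the quantum counterpart of the classical formula as written by Pereg and Steinberg [4, Eq. (11)].

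### B. Approach of hypothesis testing

The usual proofs construct one test for each set of wrongly decoded messages. These tests need not commute, and much of the work lies in combining them. Sen [5] does so by tilting subspaces in a larger Hilbert space, and Wilde [6] has recently streamlined that argument for a known channel. Hayashi and Cai [7] use Schur–Weyl duality to obtain channel-independent tests, decode each sender separately, and apply the gentle measurement lemma. The two proofs in [3] follow these two routes. We know of no other proof for the CQ-AVMAC.

### C. Approach of a single moment

We construct no tests before decoding. We bound the error of a square-root measurement by the excess of $\operatorname{Tr}(\sum_m A_m)^p$ over $\sum_m\operatorname{Tr}A_m^p$, for $p$ slightly above one. This is a scalar, and its mean can be estimated one sender at a time.

**Table I. Relation to existing proofs**

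| | Channel | Main tools |
|---|---|---|
| [5], [6] | known | binary tests, tilted subspaces |
| [7] | compound | Schur–Weyl duality, packing lemma, separate decoders, gentle measurement |
| [3] | arbitrarily varying, under [3, Assumption 1] | Schur–Weyl duality, Hayashi–Nagaoka inequality, and gentle measurement or tilting |
| This paper | arbitrarily varying, any parameter set | Lemmas 1 and 2 |

Several ingredients come from earlier work.

- Cheng and Liu [8] used decoders built from fractional powers of the output states to prove the Burnashev–Holevo form of Gallager's bound. For one sender and a known channel, our lemmas give their bound with a worse constant.
- Lemma 2 is of Rosenthal type [9]. The trace inequality behind it also follows from a theorem of Ando [10], and a related logarithmic inequality appears in [11].
- Norm estimates have replaced joint typicality in multiparty covering and decoupling [12], [13].
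- The reduction to memoryless channels is Ahlswede's robustification [14]. Domination by finitely many channels is used in [3]. We allow those channels to lie outside the given family, which removes the need for an assumption.

Section II states the results, and Section III lists the facts we use. Section IV contains the main argument. Sections V, VI and VII deduce the capacity region, the independence test and the deterministic result.

## II. Main results and brief summary of the approach

There are $T$ senders with finite alphabets $\mathcal X_1,\dots,\mathcal X_T$. A *channel* $V$ assigns a state $V_x$ of a finite-dimensional system $\mathcal B$ to each $x=(x_1,\dots,x_T)$. Logarithms are natural unless bits are specified.

**Definition 1.** A CQ-AVMAC is a family of channels $\{W^s\}_{s\in\mathcal S}$, where $\mathcal S$ is any non-empty set. Under $\mathbf s\in\mathcal S^n$, its $n$ uses act as $W^{\mathbf s}=W^{s_1}\otimes\dots\otimes W^{s_n}$.

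In a *random code*, sender $j$ encodes one of $M_j$ messages using a key $\gamma_j$. The keys are independent, take finitely many values, and are known to the receiver. The error is averaged over messages and keys, and then its supremum over $\mathbf s$ is taken. The region $\mathcal R_r$ is the closure of the set of rate tuples attainable with error tending to zero. The region $\mathcal R_d$ is defined in the same way without keys.

The letter $P$ always denotes a product distribution $P_1\times\dots\times P_T$. Let $\mathcal K$ be the convex hull of $\{W^s\}$. For $J\subseteq[T]$, put

$$I_J(P,V):=I[X_J;\mathcal B|X_{J^c}],\qquad I_J(P):=\inf_{V\in\mathcal K}I_J(P,V),\qquad R_J:=\sum_{j\in J}R_j,$$

where $X\sim P$ is the input of $V$. By continuity, allowing general probability measures on $\mathcal S$ gives the same infimum. For a rate tuple $R\ge0$, let $\mathcal J$ be the collection of non-empty subsets of $\{j:R_j>0\}$.

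**Theorem 1 (Universal decoder).** Fix $P$ and $R\ge 0$. Let each sender $j$ draw $M_j=\lfloor e^{nR_j}\rfloor$ independent codewords from $P_j^n$. There are decoders, determined by $P$, $R$, $\mathcal B$ and the codebooks, whose error tends to zero for every CQ-AVMAC satisfying

$$R_J<I_J(P)\qquad\text{for all }J\in\mathcal J.\tag{1}$$

For product distributions $P^1,\dots,P^k$, define

$$\mathcal R(P^1,\dots,P^k):=\Big\{R\ge0:\ R_J\le\frac1k\sum_{i=1}^kI_J(P^i)\ \text{ for all }J\ne\varnothing\Big\}.$$

Let $\mathcal R^\sharp$ be the closure of the union of all these sets. Let $\mathcal R^\star$ be the closed convex hull of $\bigcup_P\mathcal R(P)$, which for $T=2$ is the region of [3].

**Theorem 2 (Random code capacity region).** Every CQ-AVMAC satisfies $\mathcal R_r=\mathcal R^\sharp\supseteq\mathcal R^\star$.

For $T=1$, this gives the capacity $\max_P\inf_{V\in\mathcal K}I[X;\mathcal B]$ of [3, Theorem 2].

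**Proposition 1.** Let $T=2$. If $I_{\{1,2\}}(P)\le I_{\{1\}}(P)+I_{\{2\}}(P)$ for all $P$, then $\mathcal R^\sharp=\mathcal R^\star$. However, there is a classical channel with $|\mathcal S|=2$ for which a deterministic zero-error code has its rate pair outside $\mathcal R^\star$.

The proof of Theorem 1 has two steps. First, we show that a square-root measurement built from operators $A_x$ serves every channel with $V_x^{1/p}\preceq A_x$. Then we let $A$ be a sum over polynomially many memoryless channels that support the rate $R$.

## III. Notations and Facts

Throughout, $0<t<1$ and $p=1+t$. Inverses are taken on supports, and $\|\cdot\|_p$ is the Schatten norm. We write $M_J=\prod_{j\in J}M_j$ and $M=M_{[T]}$. For channels, $W\preceq cV$ means $W_x\preceq cV_x$ for all $x$.

Let $\mathbb E_J$ denote the average over the inputs of the senders in $J$. For a family $A=(A_x)$ of operators, put

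$$\|A\|_J:=\big(\mathbb E_{J^c}\|\mathbb E_JA_X\|_p^p\big)^{1/p}.$$

This is a seminorm by Minkowski's inequality. It is multiplicative for tensor products with independent inputs.

Besides the inequalities of Hölder, Jensen, Fano and Hoeffding and the standard entropy inequalities, we use three facts.

**Fact 1** ([15, Chapter V]). The function $u^t$ is operator concave on $[0,\infty)$. For some $c_t>0$,

$$u^t=c_t\int_0^\infty\big(\lambda^{-1}-(u+\lambda)^{-1}\big)\lambda^t\,d\lambda .$$

**Fact 2** ([16, Section 11.1]). Let $\mathcal F$ be finite and $N=(n+1)^{|\mathcal F|}$. Sequences in $\mathcal F^n$ have at most $N$ empirical distributions. If $n$ letters are drawn independently from the empirical distribution of a sequence, they form a permutation of that sequence with probability at least $1/N$.

**Fact 3** ([17], needed only for the testing converse). Let $\rho,\sigma$ be states and $\varepsilon<1$. If $0\preceq\mathbb T_n\preceq\mathbb I$ and $\operatorname{Tr}\rho^{\otimes n}\mathbb T_n\ge1-\varepsilon$, then $\limsup_n-\frac1n\log\operatorname{Tr}\sigma^{\otimes n}\mathbb T_n\le D(\rho\|\sigma)$.

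## IV. Construction of the universal decoder

### A. Two matrix inequalities

**Lemma 1.** Let $\rho$ be a state with $\rho^{1/p}\preceq A\preceq Z$, and let $D=\mathbb I-Z^{-1/2}AZ^{-1/2}$. Then

$$(\operatorname{Tr}\rho D)^p\le\operatorname{Tr}A^pD\le\frac1t\big(\operatorname{Tr}AZ^t-\operatorname{Tr}A^p\big).$$

*Proof.* Note that $0\preceq D\preceq\mathbb I$. Put $C=\rho^{1/p}$. Since $\|C^t\|_{p/t}=1$, Hölder's inequality gives

$$\operatorname{Tr}\rho D\le\|C^{1/2}DC^{1/2}\|_p=\|D^{1/2}CD^{1/2}\|_p\le\|D^{1/2}AD^{1/2}\|_p .$$

Jensen's inequality gives $\langle w|A|w\rangle^p\le\langle w|A^p|w\rangle$ whenever $\|w\|\le1$. Take $w=D^{1/2}v$ and sum over an orthonormal eigenbasis $\{v\}$ of $D^{1/2}AD^{1/2}$. This proves the first inequality.

Now let $v$ be a unit eigenvector of $A$ with eigenvalue $a>0$, so that $v$ lies in the support of $Z$. With $u=a^{-t}\langle v|Z^t|v\rangle$,

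$$1-\langle v|D|v\rangle\overset{(a)}\ge a\langle v|Z^{-1/2}|v\rangle^2\overset{(b)}\ge u^{-1/t}\overset{(c)}\ge1-\frac{u-1}t .$$

Here (a) uses $A\succeq a|v\rangle\langle v|$, (b) is Jensen's inequality for $y\mapsto y^{-1/(2t)}$, and (c) is the tangent line at $u=1$. Thus $a^p\langle v|D|v\rangle\le(a\langle v|Z^t|v\rangle-a^p)/t$. Sum over an eigenbasis of $A$. ∎

**Lemma 2.** Let $F_1,\dots,F_L$ be independent copies of a random matrix $F\succeq0$ that takes finitely many values. Then

$$\mathbb E\operatorname{Tr}(F_1+\dots+F_L)^p\le L\,\mathbb E\operatorname{Tr}F^p+L^p\operatorname{Tr}(\mathbb EF)^p .$$

*Proof.* We first show that, for $A,B\succeq0$,

$$\operatorname{Tr}A\big[(A+B)^t-B^t\big]\le\operatorname{Tr}A^p.\tag{2}$$

For $\lambda>0$ and $K=(B+\lambda)^{-1/2}A(B+\lambda)^{-1/2}$,

$$\operatorname{Tr}A\big[(B+\lambda)^{-1}-(A+B+\lambda)^{-1}\big]=\operatorname{Tr}\big[K-K(1+K)^{-1}\big].$$

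The function $y-y/(1+y)$ is increasing on $[0,\infty)$, and $K$ has the same eigenvalues as $A^{1/2}(B+\lambda)^{-1}A^{1/2}\preceq A/\lambda$. So the expression is largest when $B=0$. Integrating against $c_t\lambda^t\,d\lambda$ gives (2).

Apply (2) with $A=F_1$ and $B=F_2+\dots+F_L$. Symmetry and independence give

$$\mathbb E\operatorname{Tr}(F_1+B)^p=L\,\mathbb E\operatorname{Tr}F_1(F_1+B)^t\le L\,\mathbb E\operatorname{Tr}F^p+L\operatorname{Tr}\big[\mathbb EF\;\mathbb E(B^t)\big].$$

Finally, $\mathbb E(B^t)\preceq(\mathbb EB)^t\preceq L^t(\mathbb EF)^t$ by Fact 1. ∎

### B. One use of the channel

Fix operators $A_x\succeq0$. Each sender $j$ draws $M_j$ independent letters from $P_j$. A message tuple $m$ selects the input $X(m)=(X_1(m_1),\dots,X_T(m_T))$. The receiver measures with

$$\Lambda_m:=Z^{-1/2}A_{X(m)}Z^{-1/2},\qquad Z:=\sum_mA_{X(m)}.\tag{3}$$

The remaining outcome $\mathbb I-\sum_m\Lambda_m$ counts as an error.

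**Lemma 3.** For every channel $V$ with $V_x^{1/p}\preceq A_x$ for all $x$, the error $\epsilon$ of (3), averaged over messages and codebooks, satisfies

$$\epsilon^p\le\frac1t\sum_{\varnothing\ne J\subseteq\{j:\,M_j>1\}}M_J^t\,\|A\|_J^p .$$

*Proof.* Apply Lemma 1 to each message and average. By convexity of $y^p$,

$$\epsilon^p\le\frac1t\Big(\frac1M\mathbb E\operatorname{Tr}Z^p-\|A\|_\varnothing^p\Big).\tag{4}$$

Take a sender $j$ with $M_j>1$ and condition on the other codebooks. Then $Z$ is a sum of $M_j$ independent, identically distributed matrices, so Lemma 2 bounds $\mathbb E\operatorname{Tr}Z^p$ by two terms.

- In the first, the sum over $m_j$ is replaced by one random summand, with factor $M_j$.
- In the second, it is replaced by the average $\mathbb E_{\{j\}}$, with factor $M_j^{1+t}$.

In both terms, the matrix under the power is still a sum over the other codebooks. We can therefore repeat the step for every sender with $M_j>1$. Let $J$ record the senders for which the second term is chosen. We obtain

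$$\mathbb E\operatorname{Tr}Z^p\le M\sum_{J\subseteq\{j:\,M_j>1\}}M_J^t\,\|A\|_J^p .$$

The term $J=\varnothing$ cancels in (4). ∎

The next lemma is the familiar slope of Gallager's function, in a uniform form.

**Lemma 4.** As $t\to0$, uniformly over all channels $V$,

$$\|V^{1/p}\|_J^p=1-tI_J(P,V)+o(t).$$

*Proof.* Uniformly for $y\in[0,1]$, Taylor's formula gives

$$y^{1/p}=y-ty\log y+O(t^2),\qquad y^p=y+ty\log y+O(t^2).$$

Fix the inputs outside $J$ and put $C=\mathbb E_JV_X^{1/p}$. Then $0\preceq C\preceq\mathbb I$ and $C=\mathbb E_JV_X+O(t)$. Since $\operatorname{Tr}C\log C$ is uniformly continuous in $C$,

$$\operatorname{Tr}C^p=\operatorname{Tr}C+t\operatorname{Tr}C\log C+O(t^2)=1+t\,\mathbb E_JH(V_X)-tH(\mathbb E_JV_X)+o(t).$$

Average over the inputs outside $J$. ∎

### C. Proof of Theorem 1

*1) Choice of parameters.* Fix $\delta>0$. Call a channel $V$ *good* if

$$\|V^{1/p}\|_J^p\le e^{-t(R_J+\delta)}\qquad\text{for all }J\in\mathcal J.$$

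If two channels satisfy $W\preceq e^{t^2}V$, then $e^{t^2}V_x-W_x$ is positive with trace $e^{t^2}-1$. Hence $\|V_x-W_x\|_1=O(t^2)$. By Lemma 4 and uniform continuity of $I_J(P,\cdot)$, we can fix $t\le\delta/4$ so small that, for all channels $W$ and $V$,

$$W\preceq e^{t^2}V\ \text{ and }\ I_J(P,W)\ge R_J+2\delta\ \ \forall J\in\mathcal J\quad\Longrightarrow\quad V\text{ is good}.\tag{5}$$

Next, choose a finite set $\mathcal F$ of channels such that every channel $W$ satisfies $W\preceq e^{t^2}V$ for some $V\in\mathcal F$. This is possible because the open sets $\{W:W_x\prec e^{t^2}V_x\ \forall x\}$ cover the compact set of all channels. Indeed, $W$ lies in the set belonging to

$$V_x=e^{-t^2}W_x+(1-e^{-t^2})\,\mathbb I/\dim\mathcal B.$$

*2) Decoding strategy.* Let $\mathcal G$ be the set of good channels of the form $\frac1n(V^1+\dots+V^n)$ with all $V^i\in\mathcal F$. By Fact 2, $|\mathcal G|\le N=(n+1)^{|\mathcal F|}$. Use the measurement (3) on input sequences $\mathbf x=(x^1,\dots,x^n)$, with

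$$A_{\mathbf x}:=\sum_{V\in\mathcal G}V_{x^1}^{1/p}\otimes\dots\otimes V_{x^n}^{1/p}.\tag{6}$$

Nothing in this construction refers to $\{W^s\}$. The triangle inequality and multiplicativity give

$$M_J^t\,\|A\|_J^p\le N^pe^{-nt\delta}\qquad(J\in\mathcal J).\tag{7}$$

*3) Error analysis.* Let $\operatorname{err}(V^1,\dots,V^n)$ be the mean error over the channel $V^1\otimes\dots\otimes V^n$. This function is linear and monotone in each argument. It is also symmetric: permuting the positions of all codewords preserves their distribution and conjugates each $\Lambda_m$ by the corresponding permutation of tensor factors.

Suppose that $I_J(P)\ge R_J+2\delta$ for all $J\in\mathcal J$, and fix $\mathbf s$. Choose $V^i\in\mathcal F$ with $W^{s_i}\preceq e^{t^2}V^i$, and put $V=\frac1n\sum_iV^i$. Applying (5) to $\frac1n\sum_iW^{s_i}\in\mathcal K$ shows that $V\in\mathcal G$. Hence

$$\begin{aligned}\operatorname{err}(W^{s_1},\dots,W^{s_n})&\le e^{nt^2}\operatorname{err}(V^1,\dots,V^n)\\&\overset{(a)}\le e^{nt^2}N\operatorname{err}(V,\dots,V)\\&\overset{(b)}\le e^{nt^2}N\big(2^Tt^{-1}N^pe^{-nt\delta}\big)^{1/p}\\&\overset{(c)}\le 2^Tt^{-1}N^2e^{-nt\delta/4}.\end{aligned}\tag{8}$$

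For (a), expand $\operatorname{err}(V,\dots,V)$ by linearity and use symmetry and Fact 2. Step (b) is Lemma 3 with (7), which applies because $(V^{\otimes n})^{1/p}$ is a summand of (6). Step (c) uses $p\le2$ and $t\le\delta/4$.

For each $\delta$, the bound (8) tends to zero and does not depend on the channel. Let $\delta=\delta_n$ tend to zero so slowly that the bound still does. Any CQ-AVMAC satisfying (1) has the margin $2\delta_n$ for all large $n$. This proves Theorem 1. ∎

## V. Reliable communication over the CQ-AVMAC

### A. Achievability part of Theorem 2

If $R\in\mathcal R(P)$ and $0<\theta<1$, then $\theta R$ satisfies (1). Hence $\mathcal R(P)\subseteq\mathcal R_r$.

Now regard $k$ uses as one CQ-AVMAC, with parameter set $\mathcal S^k$ and input distribution $P^1\times\dots\times P^k$. A channel in its convex hull has marginals $V^1,\dots,V^k\in\mathcal K$. All inputs are independent, so subadditivity of conditional entropy gives

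$$I[\mathbf X_J;\mathcal B^k|\mathbf X_{J^c}]\ge\sum_i\big(H(X^i_J)-H(X^i_J|\mathcal B_iX^i_{J^c})\big)=\sum_iI_J(P^i,V^i)\ge\sum_iI_J(P^i).$$

Applying the first paragraph to this block channel yields $\mathcal R(P^1,\dots,P^k)\subseteq\mathcal R_r$. Therefore $\mathcal R^\sharp\subseteq\mathcal R_r$.

An average of points $R^i\in\mathcal R(P^i)$ lies in $\mathcal R(P^1,\dots,P^k)$. Such averages are dense in $\mathcal R^\star$, so $\mathcal R^\star\subseteq\mathcal R^\sharp$. ∎

### B. Converse part of Theorem 2

Take a random code of length $n$ with error at most $\varepsilon$, uniform messages $m$ and keys $\gamma$. The pairs $(m_j,\gamma_j)$ are independent, so the $i$-th input $X^i$ has a product distribution $P^i$.

Fix $J\neq\varnothing$ and $V^1,\dots,V^n\in\mathcal K$. The channel $\bigotimes_iV^i$ is a mixture of the channels $W^{\mathbf s}$, so the error over it is at most $\varepsilon$. Thus

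$$\begin{aligned}(1-\varepsilon)\log M_J-\log2&\overset{(a)}\le H(\mathcal B^n|m_{J^c}\gamma)-H(\mathcal B^n|m\gamma)\\&\overset{(b)}\le\sum_i\big(H(\mathcal B_i|X^i_{J^c})-H(\mathcal B_i|X^i)\big)=\sum_iI_J(P^i,V^i).\end{aligned}$$

Step (a) is Fano's inequality with data processing. Step (b) uses subadditivity, the fact that $X^i_{J^c}$ is a function of $(m_{J^c},\gamma)$, and the product form of the output given $(m,\gamma)$.

Take the infimum over each $V^i$. The tuple with entries $\frac1n\max\{0,(1-\varepsilon)\log M_j-\log2\}$ then lies in $\mathcal R(P^1,\dots,P^n)$. Letting $n\to\infty$ and $\varepsilon\to0$ proves $\mathcal R_r\subseteq\mathcal R^\sharp$. ∎

### C. Proof of Proposition 1

Write $a,b,c$ for $I_{\{1\}}(P)$, $I_{\{2\}}(P)$, $I_{\{1,2\}}(P)$. We always have $\max(a,b)\le c$. If also $c\le a+b$, then $\mathcal R(P)$ is the convex hull of

$$(0,0),\quad(a,0),\quad(a,c-a),\quad(c-b,b),\quad(0,b).$$

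These points are linear in $(a,b,c)$. Averaging the constraints is then the same as averaging the regions, which proves the first claim.

For the example we count in bits. Each sender inputs either a *short* word of 9 bits or a *long* word of 18 bits. For $s\in\{1,2\}$, the classical output is

- $x_1\oplus x_2$, if both words are short;
- $(s,x_s)$, if both words are long;
- an erasure symbol otherwise.

Each sender transmits an 18-bit message once as a long word and then as two short words. The first output reveals one message and its sender. The next two reveal the sum of the messages. So $(6,6)$ is achieved with zero error and without keys.

Now fix $P$. Let $q_j$ be the probability that sender $j$ uses a short word, and put $r=\sqrt{q_1q_2}$. Both words are short with probability $r^2$. Both are long with probability $(1-q_1)(1-q_2)\le(1-r)^2$.

For $s=2$, the output is determined by $X_2$ and the length of $X_1$, unless both words are short. Hence $a\le1+9r^2$, and symmetrically $b\le1+9r^2$. Bounding the output entropy for a fixed $s$ gives

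$$c\le\log_23+9r^2+18(1-r)^2\le11-9(1-r)(3r-1).$$

If $r\le\frac12$, then $a+b\le6.5$. If $r\ge\frac12$, then $c\le11$. Thus $R_1+R_2\le11$ on every $\mathcal R(P)$, and so on $\mathcal R^\star$. In particular, $(6,6)\notin\mathcal R^\star$. ∎

**Remark 1.** The example has a finite parameter set, so it satisfies the hypothesis of [3, Theorem 3]. It contradicts the last step of [3, Section VII-C], which infers membership in $\mathcal R^\star$ from three averaged constraints. The three infima may be attained by different channels, so $c\le a+b$ can fail.

## VI. Universal test for multiple independence testing

Fix $P$, and consider states $\sum_{\mathbf x}P^n(\mathbf x)|\mathbf x\rangle\langle\mathbf x|\otimes\sigma_{\mathbf x}$. The hypotheses are as follows.

- $H_0$: there is $\mathbf s\in\mathcal S^n$ such that $\sigma_{\mathbf x}=W^{\mathbf s}_{\mathbf x}$ for all $\mathbf x$.
- $H_{1,J}$, for $J\ne\varnothing$: the states $\sigma_{\mathbf x}$ on $\mathcal B^n$ depend only on $\mathbf x_{J^c}$, and are otherwise arbitrary.

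For a test $0\preceq\mathbb T_n\preceq\mathbb I$, let $\alpha_n$ be the worst-case probability of rejecting a state in $H_0$. Let $\beta_{n,J}$ be the worst-case probability of accepting a state in $H_{1,J}$.

**Theorem 3.**

(i) Given $P$ and $R\ge0$, put $M_j=\lfloor e^{nR_j}\rfloor$. There are channel-independent tests with $\beta_{n,J}\le1/M_J$ for all $J\ne\varnothing$, such that $\alpha_n\to0$ whenever (1) holds.

(ii) Any tests with $\alpha_n\le\varepsilon<1$ satisfy $\limsup_n-\frac1n\log\beta_{n,J}\le I_J(P)$.

For $T=1$, the optimal exponent therefore equals $\inf_{V\in\mathcal K}I[X;\mathcal B]$ for every $\varepsilon\in(0,1)$. This is [3, Theorem 1] without its Assumption 1. For $T\ge2$, part (i) gives a simultaneous test on the original Hilbert space, whereas [3, Lemma 6] enlarges the space. The passage from a code to a test is the usual meta-converse argument [18]; see [19] for multiple access channels.

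*Proof.* (i) Take the decoder of Theorem 1 and let $\mathbf 1=(1,\dots,1)$. Define

$$\mathbb T_n:=\sum_{\mathbf x}|\mathbf x\rangle\langle\mathbf x|\otimes\mathbb E\big[\Lambda_{\mathbf 1}\,\big|\,\mathbf X(\mathbf 1)=\mathbf x\big],$$

where the sum runs over the support of $P^n$. Relabelling the codewords preserves their distribution and relabels the operators $\Lambda_m$. So $\alpha_n$ is exactly the error of the code.

A state in $H_{1,J}$ is accepted with probability $\mathbb E\operatorname{Tr}\Lambda_{\mathbf 1}\sigma_{\mathbf X(\mathbf 1)}$. The state $\sigma_{\mathbf X(\mathbf 1)}$ does not involve the codebooks of the senders in $J$. The probability is therefore unchanged if $\Lambda_{\mathbf 1}$ is replaced by any of the $M_J$ operators $\Lambda_m$ with $m_{J^c}=\mathbf 1_{J^c}$. These operators sum to at most $\mathbb I$, so $\beta_{n,J}\le1/M_J$.

(ii) For $V\in\mathcal K$, let $\rho=\sum_xP(x)|x\rangle\langle x|\otimes V_x$ and $\sigma=\rho^{X_J}\otimes\rho^{X_{J^c}\mathcal B}$. Then $\rho^{\otimes n}$ is a mixture of states in $H_0$, while $\sigma^{\otimes n}\in H_{1,J}$ and $D(\rho\|\sigma)=I_J(P,V)$. Apply Fact 3 and take the infimum over $V$. ∎

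## VII. Deterministic code capacity region

For completeness, we recover [3, Theorems 4 and 5] without finiteness or smoothness conditions on $\mathcal S$. The argument is the elimination technique of Ahlswede [20] and Jahn [1].

**Theorem 4.** If $\mathcal R_d$ has an interior point, then $\mathcal R_d=\mathcal R_r$.

*Proof.* Clearly $\mathcal R_d\subseteq\mathcal R_r$. Fix $\mu>0$ and take a random code of large length $n$ with error at most $\mu$. Draw $L=n^2$ independent copies of each key. Each $\ell\in\mathbb Z_L^T$ selects one copy per sender, and hence a deterministic code.

Partition $\mathbb Z_L^T$ into the $L^{T-1}$ cosets of the diagonal. For fixed $\mathbf s$, the $L$ errors within a coset are independent, with means at most $\mu$. By Hoeffding's inequality, their average exceeds $2\mu$ with probability at most $e^{-2\mu^2n^2}$.

Channels form a bounded subset of a finite-dimensional space. So some $\mathcal S_n\subseteq\mathcal S$ of polynomial size approximates every $W^s$ within $\mu/n$ in trace norm, at all inputs. There are $e^{O(n\log n)}$ pairs of a coset and a sequence in $\mathcal S_n^n$. By the union bound, some choice of the copies has error at most $2\mu$ on $\mathcal S_n^n$, averaged over $\ell$. Its error on $\mathcal S^n$ is then at most $3\mu$.

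Make $\ell_j$ part of the message of sender $j$. Since $\mathcal R_d$ has an interior point, a deterministic prefix code of length $O(\log n)$ conveys $\ell$ with error at most $\mu$. The concatenated code is deterministic, has error at most $4\mu$, and loses no rate asymptotically. ∎

## VIII. Conclusion

Lemmas 1 and 2 replace the representation theory and the combination of noncommuting tests in [3]. They give one decoder for any number of senders and any parameter set. The capacity region and the independence test then follow by standard arguments. The capacity region is $\mathcal R^\sharp$, which can be strictly larger than $\mathcal R^\star$.

Some features of [3] are not reproduced. The threshold tests there are projective and do not depend on $P$, whereas our decoder and test use $P$ and need not be projective. Our bound (8) is exponential only when a margin $\delta$ is fixed in advance. We have also not revisited the symmetrizability criterion [3, Lemma 8] for $\mathcal R_d$ to have an interior point.
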